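\documentclass[11pt, draftcls, onecolumn, journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathbb{T}}

\begin{document}
\title{Segmented compressed sampling off the frequency grid: \\ Number of branches, choice of segments, and recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A segmented analog-to-information converter reads each of its $K$ branches of mixers and integrators (BMIs) once in each of $M$ time segments. We determine how many BMIs it needs for length-$N$ sums of $S$ undamped tones with arbitrary real frequencies and no minimum separation. The answer is an explicit quantity $D$, the load of the segmentation. With $K\ge C(D+\log^2N)$ Gaussian or Bernoulli waveforms, the restricted isometry property holds for all such signals with high probability. If $D\ge C\log N$, no waveforms achieve it with $K<cD$. For equal segments and $S\sqrt M\le N$, the load is of order $(S/\sqrt M)\log(eN/(S\sqrt M))$. Hence, up to a logarithm, reading $M$ times faster saves only a factor $\sqrt M$ in BMIs. Segments that shrink toward both ends of the period restore the factor $M$. They reach the optimal order $S\log(eN/S)$ of sub-samples for every $K$ between $C\log^2N$ and $CS\log(eN/S)$. For equal segments, and for a suitable shrinking segmentation, a polynomial-time algorithm stably recovers all such signals when $K\ge C(D+\log^2N)$.
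\end{abstract}

\section{Introduction}
An analog-to-information converter (AIC) correlates a sparse signal with $K$ waveforms in parallel branches of mixers and integrators (BMIs). Each BMI is a piece of analog hardware, so $K$ should be small. Taheri and Vorobyov \cite{TV} proposed to cut the integration period into $M$ equal segments, to read every integrator once per segment, and to add up the $KM$ sub-samples in new combinations. They established the restricted isometry property (RIP) of the resulting matrix, for sparsity levels of the order that $K$ BMIs support without segmentation.

The hope behind this architecture is that reading $M$ times faster can replace a factor $M$ of hardware. For signals that are $S$-sparse in the discrete Fourier basis of length $N$, this is true up to logarithms: $KM\ge CS\log^2S\log^2N$ suffices \cite{EYRW}. The case $K=1$ is the random demodulator \cite{Tropp}.

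Analog tones, however, do not lie on a grid, and they can be arbitrarily close. Many off-grid guarantees assume a minimum separation \cite{Tang}. The Hankel matrix methods of \cite{CQXY,WCXY} use dense Gaussian measurements, that is, one BMI per sample. In \cite{CQXY}, $O(S\log^2N)$ scaled measurements suffice without separation. Point sampling without separation is studied in \cite{CKPS,CP}. Most recently, Cai, Chen, Shao, and Wang \cite{CCSW} showed that $S$ random point samples, up to a polylogarithmic factor, preserve the energy of every $S$-tone signal. To our knowledge, the tradeoff between BMIs and segments has not been determined for these signals.

In this paper we determine it, and it differs from the tradeoff on the grid. There are three contributions. (i)~For every segmentation we define a load $D$. We prove that the number of BMIs needed for the off-grid RIP with constant $1/2$ is of order $D$ whenever $D\ge C\log^2N$. Random waveforms attain this order, and no other waveforms improve it. (ii)~It follows that equal segments need about $S/\sqrt M$ BMIs rather than $S/M$, as long as $S\sqrt M\le N$. Below that level some signals are attenuated exponentially, whatever the waveforms. Moving the read-out instants removes the loss and gives the optimal order of sub-samples, down to $K$ of order $\log^2N$. (iii)~We give a polynomial-time recovery algorithm whose error is a constant times the noise level. For equal segments and for an optimal graded segmentation it needs the same order of BMIs as our RIP guarantee. For other segmentations it needs at most a factor $\log N$ more.

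Section~\ref{sec:back} fixes the model and the tools. Section~\ref{sec:load} introduces the load and proves the structural fact about multitone signals that underlies it. The RIP and its converse are in Section~\ref{sec:rip}, and recovery is treated in Section~\ref{sec:rec}. The longer proofs follow the conclusion.

\section{Background}\label{sec:back}
{\it Signals and notation:} Let the sampling waveforms be constant on each of $N$ equal chips. The AIC then sees its input only through the $N$ chip integrals. For a sum of $S$ tones these form a vector in
\[
\E_S=\Big\{f\in\mathbb C^N:\ f(t)=\sum_{s=1}^Sc_se^{i\omega_st},\ 0\le t<N,\ c_s\in\mathbb C,\ \omega_s\in\mathbb R\Big\}.
\]
All errors are measured on this vector, in the Euclidean norm $\|\cdot\|$. Divided differences in $\omega$ show that the closure of $\E_S$ contains $\sum_sp_s(t)e^{i\omega_st}$ for all polynomials $p_s$ with $\sum_s(1+\deg p_s)\le S$.

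Throughout, $N\ge128$ and $1\le S\le N$. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

{\it Segmented AIC:} A segmentation is a partition of $\{0,\dots,N-1\}$ into intervals $I_1,\dots,I_M$. The vector of noisy sub-samples is
\begin{equation}\label{eq:model}
y=\bPhi f+w,\qquad \bPhi=\mathrm{diag}(\bPhi_1,\dots,\bPhi_M),
\end{equation}
where the $K\times|I_j|$ block $\bPhi_j$ contains the $K$ waveforms on $I_j$. The extended measurement matrix of \cite{TV} is $\bPhi$, for equal segments, multiplied on the left by a $0/1$ matrix. We call $\bPhi$ \emph{random} if the entries of the blocks $\sqrt K\bPhi_j$ are independent standard Gaussian or uniform $\pm1$ variables. We say that $\bPhi$ has the \emph{off-grid RIP} with constant $\delta$ if
\begin{equation}\label{eq:rip}
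(1-\delta)\|f\|\le\|\bPhi f\|\le(1+\delta)\|f\|\qquad\text{for all }f\in\E_S .
\end{equation}

{\it Tools:} Besides Gaussian concentration and the Hardy--Littlewood maximal theorem, we use four known facts.
\begin{itemize}
\item[(F1)] Let $G$ have $K$ rows and independent standard Gaussian or $\pm1$ entries. Then $\Delta(x)=\|Gx\|-\sqrt K\|x\|$ satisfies $\|\Delta(x)-\Delta(x')\|_{\psi_2}\le C\|x-x'\|$ for real $x,x'$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm \cite{LMPV}.
\item[(F2)] Let $T\ni0$ lie in the real unit ball, and let $X(0)=0$ and $\|X(x)-X(x')\|_{\psi_2}\le\|x-x'\|$ on $T$. Then $\sup_T|X|\le C(\mathbb E\sup_{x\in T}\langle g,x\rangle+s)$ with probability at least $1-2e^{-s^2}$, where $g$ is standard Gaussian. This is Talagrand's comparison theorem; see \cite{LMPV}.
\item[(F3)] A $2\pi$-periodic $\Lambda$-Lipschitz function is uniformly within $\pi\Lambda/(2n)$ of a trigonometric polynomial of degree less than $n$ (the Jackson--Favard theorem).
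\item[(F4)] For $k<B$, a set of size $B$ has at least $(B/4k)^{k/2}$ subsets of size $k$ whose pairwise intersections have size less than $k/2$ \cite[Lemma~10.12]{FR}.
\end{itemize}

\section{The Load of a Segmentation}\label{sec:load}
\subsection{Definition and Examples}
Nearly equal frequencies imitate a polynomial, and polynomials resolve finer detail near the ends of an interval than in its middle. This suggests the local density of degrees of freedom
\begin{equation}\label{eq:lambda}
\lambda(t)=\min\Big\{1,\frac{S}{\sqrt{(t+1)(N-t)}}\Big\}.
\end{equation}
Put $\varphi(s)=s\log(e/s)$ for $0<s\le1$. The \emph{load} of a segmentation is
\begin{equation}\label{eq:load}
D=\max_{j}\sum_{t\in I_j}\varphi(\lambda(t)).
\end{equation}
The function $\varphi$ is increasing, and $\varphi(s')\le b\varphi(s)$ whenever $s'\le bs$ and $b\ge1$. Since $\lambda\ge S/N$, every segmentation has $D\ge(S/M)\log(eN/S)$. Below, $\tau(t)=\min\{t+1,N-t\}$.

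{\bf Example 1 (equal segments):} Let $L=N/M$ be an integer and $\lambda_*=\min\{1,S\sqrt M/N\}$. On the first segment $\lambda\ge\lambda_*$. Everywhere $\lambda(t)\le\lambda_*\max\{1,\sqrt{2L/\tau(t)}\}$. Summation gives $D\asymp L\varphi(\lambda_*)$, that is,
\begin{equation}\label{eq:equal}
D\asymp\frac S{\sqrt M}\log\frac{eN}{S\sqrt M}\quad\text{if }S\sqrt M\le N,\qquad D\asymp \frac NM\quad\text{otherwise}.
\end{equation}

{\bf Example 2 (graded segments):} For $\alpha\in\{1/2,2/3\}$, give sample $t$ the weight $\tau(t)^{-\alpha}$. Put $t$ into $I_j$ if the samples before it carry a fraction in $[(j-1)/M,j/M)$ of the total weight, and drop empty segments. We call this segmentation \emph{$\alpha$-graded}. It does not depend on $S$. Its $j$-th read-out instant, for $j\le M/2$, is roughly $(N/2)(2j/M)^{1/(1-\alpha)}$.

The total weight is at most $CN^{1-\alpha}$, and $\lambda(t)\le CSN^{\alpha-1}\tau(t)^{-\alpha}$. Counting the last sample of each segment separately, we obtain
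\begin{equation}\label{eq:graded}
D\le1+C\,\frac SM\log\frac{eN}S .
\end{equation}

\subsection{Local Structure of Multitone Signals}
We show that near time $t$ an $S$-tone signal behaves, in the $l_1$ sense, as if it occupied a fraction $\lambda(t)$ of the frequency band. Write $(h\star f)(t)=\sum_uh(u)f(t+u)$. A filter $h$ \emph{reproduces} a set of frequencies if $h\star f=f$ on $\mathbb Z$ for every combination $f$ of these tones.

\begin{lemma}\label{lem:filter}
Fix $S$ frequencies and an integer $n$. For every power of two $a$ with $1\le a\le n/6$ there is a reproducing filter $h_a=h_a'+h_a''$, with $h_a'$ supported in $(-a,a)$ and $h_a''$ supported in $[-3(a-1),n)$, such that
\[
\|h_a'\|^2\le\frac{CS}{\sqrt{an}},\qquad \|h_a''\|^2\le\frac{\theta_aS}{\sqrt{an}},\qquad\sum_a\theta_a\le C .
\]
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

Reproducing filters of small norm are the basis of adaptive denoising \cite{JN,Ost}. They are dual to pointwise bounds for exponential sums, such as the continuous-time counterparts of $|f(t)|^2\le C\min\{S/\tau(t),S^2/N\}\|f\|^2$ in \cite{Erd}. Here the summability of the $\theta_a$ is important, since it allows all time scales to be treated together without a logarithmic loss.

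For a power of two $a$, the left \emph{zone} of scale $a$ is the set of $t<N/2$ with $64(a-1)\le t<64(2a-1)$. The right zones partition $\{t\ge N/2\}$ by the same rule applied to $N-1-t$. Reflection preserves $\E_S$, so we write all arguments for left zones. There are $O(\log N)$ nonempty zones. With $n=\lfloor N/8\rfloor$, their scales satisfy $a-1<N/128$ and $a\le n/6$. On a zone $Z$ of scale $a$,
\[
\lambda(t)\asymp\lambda_Z:=\min\{1,S/\sqrt{aN}\}.
\]

Extend vectors by zeros to the cyclic group of order $4N$, and put $\hat x(\omega)=\sum_tx(t)e^{-i\omega t}$. Let $\|x\|_A$ be the mean of $|\hat x|$ over the $4N$ frequencies of this group. Then
\begin{equation}\label{eq:algebra}
\|x\|_A\le\|x\|,\qquad\|xx'\|_A\le\|x\|_A\|x'\|_A,\qquad\|h\star x\|_A\le\|h\|\,\|x\| .
\end{equation}
Widen $Z$ by $a-1$ samples on each side and convolve its indicator with the uniform distribution on $(-a,a)$. The resulting window $\chi_Z$ takes values in $[0,1]$, equals $1$ on $Z$, and is supported in $[62(a-1),33N/64)$. By \eqref{eq:algebra}, $\|\chi_Z\|_A\le9$. Let $Z^+$ be $Z$ widened by $3(a-1)$ samples on each side. The sets $Z^+$ have bounded overlap.

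For weights $\mu=(\mu_Z)$ in $(0,1]$, write $\mu(t)=\mu_Z$ for $t\in Z$ and define
\[
\|x\|_\mu^2=\sum_Z\frac{\|\chi_Zx\|_A^2}{\mu_Z},\qquad D_\mu=\max_j\sum_{t\in I_j}\varphi(\mu(t)).
\]

\begin{theorem}\label{thm:structure}
If $\mu_Z\ge\lambda_Z$ for all zones, then $\|f\|_\mu\le C\|f\|$ for every $f\in\E_S$.
\end{theorem}
\begin{proof}
If $\lambda_Z=1$, use $\|\chi_Zf\|_A\le\|f1_{Z^+}\|$. Otherwise, Lemma~\ref{lem:filter} gives
\[
\chi_Zf=\chi_Z\cdot\big(h_a'\star(f1_{Z^+})\big)+\chi_Z\cdot(h_a''\star f),
\]
where only samples in $[0,N)$ occur. By \eqref{eq:algebra}, $\|\chi_Zf\|_A^2\le C\lambda_Z(\|f1_{Z^+}\|^2+\theta_a\|f\|^2)$. Divide by $\mu_Z$ and sum over the zones.
\end{proof}

An expansion of multitone signals with controlled $l_1$ norm, up to logarithmic factors, is also used in \cite{CCSW}.

\section{RIP for Segmented Sampling of Multitone Signals}\label{sec:rip}
We first need a deviation bound for block diagonal matrices in which the extra logarithms are additive.

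\begin{lemma}\label{lem:dev}
Fix a segmentation, weights $\mu$, and $0<\delta<1$. If $\bPhi$ is random and $K\ge C\delta^{-2}(D_\mu+\log^2N)$, then with probability at least $1-2e^{-c\delta^2K}$,
\begin{equation}\label{eq:dev}
\big|\|\bPhi x\|-\|x\|\big|\le\delta\max\{\|x\|,\|x\|_\mu\}\qquad\text{for all }x\in\mathbb C^N .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~B.
\end{proof}

The next two theorems form the main result.

\begin{theorem}\label{thm:rip}
Let the segmentation be arbitrary, let $\bPhi$ be random, and let $0<\delta<1$. If
\begin{equation}\label{eq:suff}
K\ge C\delta^{-2}(D+\log^2N),
\end{equation}
then $\bPhi$ has the off-grid RIP with constant $\delta$ with probability at least $1-2e^{-c\delta^2K}$.
\end{theorem}
\begin{proof}
Take $\mu_Z=\lambda_Z$, so that $D_\mu\le CD$. Apply Lemma~\ref{lem:dev} with $\delta/C$ in place of $\delta$, and then Theorem~\ref{thm:structure}.
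\end{proof}

\begin{theorem}\label{thm:converse}
Let the segmentation and the blocks $\bPhi_j$ be arbitrary.
\begin{itemize}
\item[(a)] If $D\ge C\log N$ and $\bPhi$ has the off-grid RIP with constant $1/2$, then $K\ge cD$.
\item[(b)] There is an absolute constant $0<c_1<1$ with the following property. Let $I$ be a union of $r$ consecutive segments and $P=\sum_{t\in I}\lambda(t)$. If $rK\le c_1P$, then
\begin{equation}\label{eq:exp}
\inf_{f\in\E_S,\ \|f\|=1}\|\bPhi f\|\le\sqrt N\,e^{-cP}\,\|\bPhi\|_{\rm op}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

{\bf Example 3 (equal segments, continued):} When the quantity \eqref{eq:equal} exceeds $C\log^2N$, it is the order of the number of BMIs needed. Now suppose that
\[
K\le c_1\min\{N/M,\ S/\sqrt M\},
\]
and put $r=\lfloor c_1^2S^2/(K^2M)\rfloor\ge1$. If $r>M$, then $KM<S$ and $\bPhi$ annihilates a nonzero signal. Otherwise the first $r$ segments have $P\ge\min\{rN/M,S\sqrt{r/M}\}\ge rK/c_1$. In both cases
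\begin{equation}\label{eq:exp2}
\inf_{f\in\E_S,\ \|f\|=1}\|\bPhi f\|\le\sqrt N\,e^{-cS^2/(KM)}\,\|\bPhi\|_{\rm op}.
\end{equation}
A linear reuse of the sub-samples can raise this bound only by its own operator norm.

The permutation sets of \cite{TV} require $M\le K$. In that regime, if $KM\le cN$ and $K\le cS^{2/3}$, the exponent in \eqref{eq:exp2} is at least $cS^{2/3}$ in size. For $K=1$, the bound shows that the random demodulator is unstable on $\E_S$ when $M\le c\min\{N,S^2/\log N\}$. This last case is akin to the instability of polynomial approximation from equispaced samples \cite{CR,PTK}.

{\bf Example 4 (graded segments, continued):} Let $C\log^2N\le K\le CS\log(eN/S)$. By \eqref{eq:graded}, a graded segmentation with $M=\lceil CS\log(eN/S)/K\rceil$ gives the off-grid RIP with constant $1/2$, with high probability, from
\[
KM=O(S\log(eN/S))
\]
sub-samples. This order is necessary even on the grid and for unstructured matrices \cite{FR}.

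{\bf Example 5 (reuse of sub-samples):} Adding the sub-samples of one BMI over adjacent segments is the same as merging these segments. Start from any segmentation that satisfies \eqref{eq:suff} with a sufficiently large constant. Merge segments from left to right, closing a group when its sum of $\varphi(\lambda(t))$ first exceeds $c\delta^2K$. Theorem~\ref{thm:rip} still applies. Since $\sum_t\varphi(\lambda(t))\le\pi S\log(eN/S)$, only $K+C\delta^{-2}S\log(eN/S)$ sums have to be stored. Thus reuse can repair the number of samples of an equal segmentation, but not its number of BMIs.

\section{Recovery Algorithm and Its Performance}\label{sec:rec}
Theorem~\ref{thm:structure} bounds an $l_1$ norm but does not give exact sparsity. One convex program based on it therefore guarantees only a small constant relative error. To iterate, we must turn an estimate that is close to $f$ in $l_2$ into one that is close in the norms $\|\chi_Z\,\cdot\,\|_A$. We do so by fitting a filter to the current estimate, an idea taken from adaptive denoising \cite{JN,Ost}. The filters need a bounded frequency response.

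\begin{lemma}\label{lem:bounded}
There is an absolute constant $C_1$ with the following property. For any $S$ frequencies and any left zone of scale $a$ with $\lambda_Z<1$, some reproducing filter $h$ supported in $[-3(a-1),2n)$ satisfies
\begin{equation}\label{eq:hcon}
\|h\|^2\le C_1\lambda_Z,\qquad\max_\omega|\hat h(\omega)|\le C_1 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~D.
\end{proof}

Choose numbers $p_Z>0$ with $\sum_Zp_Z\le1$ and put $\mu_Z=\min\{1,\lambda_Z/p_Z\}$. For a zone of scale $a$ we take
\begin{equation}\label{eq:p}
p_Z=\begin{cases}c\min\{a/L,L/a\}^{1/4}&\text{for equal segments of length }L,\\ c\,(a/N)^{1/6}&\text{for the $2/3$-graded segmentation},\\ c/\log N&\text{otherwise.}\end{cases}
\end{equation}
Call $Z$ \emph{active} if $\mu_Z<1$, and let $W_Z=[3(a-1),N-2n]$. On right zones the filters and $W_Z$ are reflected.

Given $y$, $S$, and a bound $\gamma\ge\|w\|$, start from $g_0=0$ and $r_0=2(\|y\|+\gamma)$. Repeat the following steps, in which $C_2$ is an absolute constant.
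\begin{enumerate}
\item For each active zone, find a filter $h_Z$ supported in $[-3(a-1),2n)$ that satisfies \eqref{eq:hcon} and
\[
\|(g_k-h_Z\star g_k)1_{W_Z}\|\le(1+C_1)r_k .
\]
\item Find $g_{k+1}\in\mathbb C^N$ such that $\|\bPhi g_{k+1}-y\|\le\gamma$ and, for each active zone,
\[
\|\chi_Z\cdot(g_{k+1}-h_Z\star g_k)\|_A\le C_2\sqrt{\lambda_Z}\,r_k .
\]
\item Set $r_{k+1}=r_k/2+3\gamma$.
\end{enumerate}
One iteration consists of $O(\log N)$ second-order cone programs of polynomial size. The frequencies are never estimated.

\begin{theorem}\label{thm:rec}
Let $\bPhi$ be random. Assume $K\ge C(D+\log^2N)$ if the segmentation is equal or $2/3$-graded, and $K\ge C(D\log N+\log^2N)$ otherwise. With probability at least $1-2e^{-cK}$, the following holds simultaneously for all $f\in\E_S$ and all $\|w\|\le\gamma$. Every program above is feasible, and
\[
\|g_k-f\|\le2^{1-k}\|y\|+8\gamma\qquad\text{for all }k\ge0 .
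\]
\end{theorem}
\begin{proof}
See Appendix~E.
\end{proof}

In particular, the $2/3$-graded converter of Example~4 recovers every $S$-tone signal from $O(S\log(eN/S))$ sub-samples. Without noise, the iterates converge geometrically to the signal itself.

\section{Conclusion}
For multitone signals without a grid or a separation condition, the number of BMIs needed for the RIP is governed by the load \eqref{eq:load}, provided that this load is at least $C\log^2N$. Equal segments overload the two ends of the period and, up to a logarithm, save only a factor $\sqrt M$ when $S\sqrt M\le N$. Graded segments save the full factor $M$, and the $2/3$-graded choice allows polynomial-time recovery from the optimal order of sub-samples. Our guarantees do not cover fewer than $C\log^2N$ BMIs or damped tones, and the constants have not been optimized.

\section*{Appendix A: Proof of Lemma~\ref{lem:filter}}
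Put $\Lambda=n/4$. If $S\ge\Lambda$, take the unit impulse as $h_a'$ and let $h_a''=0$. So assume $S<\Lambda$. Adding frequencies if necessary, write the signals as $f(t)=\sum_sc_sz_s^{-t}$ with $S$ distinct \emph{nodes} $z_s$ on the unit circle $\T$. Let $\sigma$ be normalized arc length. Norms of functions on $\T$ are taken in $L^2(\sigma)$.

Step~1 uses a constrained equilibrium problem of the kind introduced in \cite{Rak}. The use of an outer function with Lipschitz phase in Step~2 is suggested by \cite{MNH}.

{\it Step 1: Spreading out the nodes.} Among the densities with $0\le\rho\le\Lambda$ and $\int\rho\,d\sigma=S$, choose one that minimizes
\[
-\iint\log|z-\zeta|\,\rho(z)\rho(\zeta)\,d\sigma\,d\sigma+2\sum_s\int\log|z_s-\zeta|\,\rho(\zeta)\,d\sigma .
\]
A minimizer exists because the constraint set is weakly compact in $L^2$ and the kernel is square integrable. By the first-order condition, there is a constant $c_0$ such that
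\[
m(z)=\int\log|z-\zeta|\,\rho(\zeta)\,d\sigma(\zeta)-\sum_s\log|z-z_s|-c_0
\]
satisfies $\rho=\Lambda$ almost everywhere on $\T\cap\{m>0\}$ and $\rho=0$ almost everywhere on $\T\cap\{m<0\}$.

The function $m$ is continuous from the Riemann sphere to $(-\infty,+\infty]$. It is harmonic on the open set $\{m<0\}$, which carries no mass. The minimum principle forces this set to be empty, so $m\ge0$. The set $\T\cap\{m>0\}$ contains the nodes. It is a union of disjoint open arcs $J$ whose measures $\ell_J$ satisfy
\begin{equation}\label{eq:arcs}
\sum_J\ell_J\le S/\Lambda<1 .
\end{equation}

Let $x$ be an endpoint of $J$, so that $m(x)=0$, and let $0<r<1$. Since $|rx-\zeta|^2=r|x-\zeta|^2+(1-r)^2$, the function $\kappa(\zeta)=\log(|rx-\zeta|/(\sqrt r|x-\zeta|))$ is nonnegative on $\T$. Its mean is $\frac12\log(1/r)$. Hence
\[
m(rx)=\int\kappa\rho\,d\sigma-\sum_s\kappa(z_s)\le\frac\Lambda2\log\frac1r .
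\]
In the disc, $m$ is the Poisson integral of its boundary values. Divide by $1-r^2$ and let $r\to1$. Fatou's lemma gives $\int m(\zeta)|x-\zeta|^{-2}d\sigma\le\Lambda/4$, and therefore
\begin{equation}\label{eq:mass}
\int_Jm\,d\sigma\le\pi^2\Lambda\ell_J^2 .
\end{equation}

{\it Step 2: An energy estimate.} Define
\[
O(z)=e^{c_0}\prod_s(1-z/z_s)\,\exp\Big(-\int\log(1-z/\zeta)\rho(\zeta)\,d\sigma(\zeta)\Big).
\]
The exponential factor is analytic in the disc and continuous on its closure, and $|O|=e^{-m}\le1$. On $\T$, the phase of $O/\bar O$ has derivative $\rho$ with respect to the angle. Indeed, the product contributes $S$, and the Fourier series of the logarithm shows that the exponential contributes $\rho-S$. Thus $\bar O/O$ is $\Lambda$-Lipschitz. By (F3) it is within $\pi/8$ of a trigonometric polynomial $p$ of degree less than $n$.

Let $R_k(z)=\sum_sc_sz_s^{-k}/(1-z/z_s)$. Then
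\[
F(z):=\sum_{t=0}^{n-1}f(t)z^t=R_0(z)-z^nR_n(z).
\]
The functions $G_0(z)=z^{-1}\overline{R_0(1/\bar z)}\,O(z)$ and $G_1(z)=R_n(z)O(z)$ are analytic in the disc and continuous on its closure. On $\T$,
\[
|FO|^2=|G_0|^2+|G_1|^2-2\,\mathrm{Re}\big(z^{n+1}G_0G_1\,\bar O/O\big).
\]
Since $\int z^{n+1}G_0G_1p\,d\sigma=0$, the integral of the last term is at most $(\pi/8)(\|G_0\|^2+\|G_1\|^2)$ in size. Hence
\begin{equation}\label{eq:energy}
\|G_0\|^2+\|G_1\|^2\le2\|F\|^2 .
\end{equation}

{\it Step 3: The pass band at scale $a$.} Put $\xi_J=\ell_J\sqrt{a\Lambda}$. Call $J$ large if $\xi_J>1$ and small otherwise. On $\T$ write $m=m_1+m_2$, where $m_1$ lives on the large arcs and $m_2$ on the small ones. Let
\[
Q(x)=\int m_1(\zeta)|x-\zeta|^{-2}d\sigma(\zeta),
\]
and let $\mathcal M$ be the uncentered maximal operator. If $x\in\T$, $0<\eta\le\pi$, and $z=xe^{(\pm i-1)\eta}$, then $|z-x|\le C(1-|z|)$. The Poisson formula then gives, with an absolute constant $C_3$,
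\begin{equation}\label{eq:cone}
m(z)\le C_3\big(\eta\,Q(x)+\mathcal Mm_2(x)\big).
\end{equation}
Define $U_1=\{Q>a/(2C_3)\}$, $U_2=\{\mathcal Mm_2>1\}$, and $U=U_1\cup U_2$. These sets are open. The set $U_1$ contains the large arcs, and $U_2$ contains the remaining nodes.

By \eqref{eq:mass} and the weak type inequality, $\sigma(U_2)\le(C/a)\sum_{\rm small}\xi_J^2$. To bound $U_1$, widen each large arc by measure $\xi_J/a\ge\ell_J$ on both sides. By \eqref{eq:mass}, the integral of $Q$ outside the widened arcs is at most $C\sum_{\rm large}\xi_J$. Markov's inequality yields $\sigma(U_1)\le(C/a)\sum_{\rm large}\xi_J$. With \eqref{eq:arcs} we obtain
\begin{equation}\label{eq:U}
\sigma(U)\le CS/\sqrt{an}.
\end{equation}
If $U=\T$, the unit impulse again suffices. Otherwise let $\eta(x)$ be the angular distance from $x$ to $\T\setminus U$. Applying \eqref{eq:cone} at the nearest point of $\T\setminus U$ gives
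\begin{equation}\label{eq:tent}
m(xe^{-\eta(x)})\le C_3+a\eta(x)/2,\qquad x\in U .
\end{equation}

The kernel $|x-\zeta|^{-2}$ is convex in the angle of $x$ away from $\zeta$. Hence every component of $U_1$ meets, and so contains, a large arc. Each component of $U$ therefore lies in $U_2$ or contains a large arc. It follows that
\begin{equation}\label{eq:beta}
\beta_a:=\int_U\frac{d\sigma}{(1+a\eta)^2}\le\sigma(U_2)+\frac Ca\,\#\{\text{large arcs}\}\le\frac{CS}{\sqrt{an}}\sum_J\frac{\Lambda\ell_J}{S}\min\{\xi_J,\xi_J^{-1}\}.
\end{equation}
The arcs do not depend on $a$, and $\xi_J$ grows by $\sqrt2$ when $a$ doubles. By \eqref{eq:arcs}, the last sum in \eqref{eq:beta}, added over all $a$, is at most $C$.

{\it Step 4: The filters.} Let $H(z)=\sum_{|u|<a}h_a'(u)z^{-u}$ be the Fej\'er mean of $1_U$. On $\T$ we have $0\le H\le1$, and on $U$ we have $1-H\le C/(1+a\eta)$. Also $\|h_a'\|^2\le\sigma(U)$, which with \eqref{eq:U} is the first claim. Put $t_0=3(a-1)$ and $E(z)=z^{-t_0}(1-H(z))$. Then
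\begin{equation}\label{eq:rem}
f(t_0)-(h_a'\star f)(t_0)=\int FE\,d\sigma .
\end{equation}
The exponents of $E$ lie in $[-(4a-4),-(2a-2)]$, and $|E|\le1$ on $\T$.

Let $\Gamma^\pm$ be the closed Lipschitz curves $x\mapsto xe^{\pm\eta(x)}$. They coincide with $\T$ off $U$, and the nodes lie strictly between them. By Cauchy's theorem,
\[
\oint_{\Gamma^+}R_0E\,\frac{dz}z=0,\qquad\oint_{\Gamma^-}z^nR_nE\,\frac{dz}z=0 .
\]
Since $F=R_0-z^nR_n$, the part of \eqref{eq:rem} over $\T\setminus U$ can be replaced by integrals over the parts of $\Gamma^\pm$ with $x\in U$. The maximum principle and \eqref{eq:tent} bound the integrands there, with $z'=xe^{-\eta}$:
\begin{align*}
|R_0E|&\le|G_0(z')|\,e^{m(z')-(2a-1)\eta}\le C|G_0(z')|e^{-a\eta/2}&&\text{on }\Gamma^+,\\
|z^nR_nE|&\le|G_1(z')|\,e^{m(z')-(n-4a+4)\eta}\le C|G_1(z')|e^{-a\eta/2}&&\text{on }\Gamma^-.
\end{align*}
Moreover $|G_k(z')|\le C\mathcal MG_k(x)$ and $|dz/z|\le C\,d\sigma(x)$. The Cauchy--Schwarz inequality, the maximal theorem, and \eqref{eq:energy} now give
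\[
\Big|\int FE\,d\sigma\Big|\le C\int_U\frac{|F|+\mathcal MG_0+\mathcal MG_1}{1+a\eta}\,d\sigma\le C\sqrt{\beta_a}\,\Big(\sum_{t=0}^{n-1}|f(t)|^2\Big)^{1/2}.
\]
Thus, on the span of the given tones, the linear functional \eqref{eq:rem} equals $(h_a''\star f)(t_0)$ for a filter supported in $[-t_0,n-t_0)$ with $\|h_a''\|^2\le C\beta_a$. The span is shift invariant, so $h_a'+h_a''$ reproduces it. The bound on $\sum_a\theta_a$ follows from \eqref{eq:beta}.

\section*{Appendix B: Proof of Lemma~\ref{lem:dev}}
The matrix $\bPhi$ is real, and taking real or imaginary parts increases neither norm in \eqref{eq:dev}. It therefore suffices to bound the deviation on
\[
T=\{x\in\mathbb R^N:\|x\|\le1,\ \|x\|_\mu\le1\}.
\]

{\it Step 1: Reduction to a Gaussian width.} Let $x_j$ be the restriction of $x$ to $I_j$. Put $\Delta_j(x_j)=\sqrt K(\|\bPhi_jx_j\|-\|x_j\|)$ and $X(x)=\sum_j(\Delta_j(x_j)-\mathbb E\Delta_j(x_j))$. By (F1) and independence, $\|X(x)-X(x')\|_{\psi_2}\le C\|x-x'\|$. Also $|\mathbb E\Delta_j(x_j)|\le C\|x_j\|$. Define
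\[
T'=\{(u_jx_j)_j:\ x\in T,\ u\in[0,1]^M,\ \|u\|\le1\}.
\]
Each $\Delta_j$ is positively homogeneous. Treating the positive and the negative centered terms separately, we get for $x\in T$
\[
\sqrt K\,\big|\|\bPhi x\|-\|x\|\big|\le\Big(\sum_j\Delta_j(x_j)^2\Big)^{1/2}\le C+2\sup_{T'}|X| .
\]
By (F2) with $s=c\delta\sqrt K$, the lemma follows from
\begin{equation}\label{eq:width}
\mathbb E\sup_{x\in T'}\mathrm{Re}\langle g,x\rangle\le C\big(\sqrt{D_\mu}+\log N\big).
\end{equation}
Here we let $g$ have independent standard Gaussian real and imaginary parts, which does not change the left side.

{\it Step 2: One choice of $u$.} Let $l_0$ be the least integer with $4^{l_0}\ge M$. In $\sum_ju_j\mathrm{Re}\langle g_j,x_j\rangle$, set $u_j=0$ in the negative terms and round the other $u_j$ up to an element of $\{1,\frac12,\dots,2^{-l_0}\}$. This does not decrease the sum. So it suffices to consider the finite set $\mathcal U$ of vectors with entries in $\{0,1,\frac12,\dots,2^{-l_0}\}$ and $\|u\|^2\le5$.

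For $u\in\mathcal U$ let $v=(u_jg_j)_j$ and $v_Z=v1_Z$. Put
\[
\sigma_Z^2=\sum_ju_j^2|I_j\cap Z|,\qquad b_Z=2\sigma_Z\sqrt{\log(e/\mu_Z)},\qquad\Psi_u=\sum_Z\operatorname*{mean}_\omega\big(|\hat v_Z(\omega)|-b_Z\big)_+^2 .
\]
Note that $\sum_Z\sigma_Z^2\varphi(\mu_Z)\le5D_\mu$. We have $\langle v_Z,x\rangle=\langle v_Z,\chi_Zx\rangle$, and the windows have bounded overlap. Parseval's identity therefore gives, for $x\in T$,
\begin{equation}\label{eq:dual}
|\langle v,x\rangle|\le\sum_Zb_Z\|\chi_Zx\|_A+C\Psi_u^{1/2}\le\sqrt{20D_\mu}+C\Psi_u^{1/2}.
\end{equation}
Each $\hat v_Z(\omega)$ is a circular Gaussian variable of variance $2\sigma_Z^2$. Hence
\[
\mathbb E(|\hat v_Z(\omega)|-b_Z)_+^2\le2\sigma_Z^2(\mu_Z/e)^2,\qquad\text{and so}\qquad\mathbb E\Psi_u\le5D_\mu .
\]

{\it Step 3: All choices of $u$.} For $-1\le l\le l_0$ let
\[
Y_l(u)=\big(\mathbb E[\Psi_u\mid g_j:\ u_j\ge2^{-l}]\big)^{1/2}.
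\]
Then $Y_{-1}\le\sqrt{5D_\mu}$ and $Y_{l_0}=\Psi_u^{1/2}$. The function $\Psi_u^{1/2}$ is $1$-Lipschitz in $v$, so $Y_l$ is $2^{-l}$-Lipschitz in the blocks $g_j$ with $u_j=2^{-l}$. By Jensen's inequality, its mean over these blocks is at most $Y_{l-1}$. Gaussian concentration gives
\[
\Pr\{Y_l-Y_{l-1}>2^{-l}s\}\le e^{-s^2/2}.
\]

We now count the distinct increments. The quantity $\Psi_u$ is a sum of functions of single Fourier coefficients. The unrevealed part of each coefficient is circular Gaussian, so its law is determined by its variance. Thus the random variable $Y_l-Y_{l-1}$ depends on $u$ only through the entries $u_j\ge2^{-l}$, with their positions, and the numbers $\sigma_Z^2$. Each $\sigma_Z^2$ takes at most $4MN+1$ values, and there are $O(\log N)$ zones. Let $k_l(u)$ be the number of entries $u_j\ge2^{-l}$. For given $l$ and $k_l=k$ there are at most $\exp(C(k\log N+\log^2N))$ distinct increments.

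By the union bound, with probability at least $1-e^{-s^2}$,
\[
Y_l(u)-Y_{l-1}(u)\le C2^{-l}\big(\sqrt{k_l(u)\log N}+\log N+s\big)\qquad\text{for all }u\in\mathcal U,\ 0\le l\le l_0 .
\]
Since $\sum_l4^{-l}k_l(u)\le\frac43\|u\|^2$, the Cauchy--Schwarz inequality gives $\sum_l2^{-l}\sqrt{k_l(u)}\le C\sqrt{\log N}$. Summing over $l$, we find $\max_u\Psi_u^{1/2}\le\sqrt{5D_\mu}+C(\log N+s)$. Integration over $s$ and \eqref{eq:dual} prove \eqref{eq:width}.

\section*{Appendix C: Proof of Theorem~\ref{thm:converse}}
By continuity, we may use signals from the closure of $\E_S$. In part (a), let $I$ be a segment that attains $D$.

{\it A polynomial window.} By symmetry, assume that the part of $I$ with $t\le(N-1)/2$ carries at least half of $D$ in part (a), or half of $P$ in part (b). Let $q$ be its last sample, $J=I\cap[q/2,q]$, and $L=|J|$. For $t\le q$ we have $\lambda(q)\le\lambda(t)\le\lambda(q)\sqrt{(q+1)/(t+1)}$. Hence
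\begin{equation}\label{eq:top}
D\le8L\varphi(\lambda(q))\ \text{ in part (a)},\qquad P\le8L\lambda(q)\ \text{ in part (b)}.
\end{equation}
Let $\varepsilon$ be a small absolute constant, and put
\[
B=\lfloor\varepsilon L\rfloor,\qquad d=\lfloor\sqrt{qN}/(2B)\rfloor,\qquad k=\lfloor B\lambda(q)/16\rfloor .
\]
With suitable constants, the hypotheses of both parts make $L\lambda(q)$ as large as we wish. Thus $B,d,k\ge1$ and $k\ge c\varepsilon L\lambda(q)$. Since $\lambda(q)\le S\sqrt{2/(qN)}$, we also have $4kd\le S$.

Let $\vartheta(t)=\arccos(1-2t/N)$. Then $\cos d\vartheta(t)$ is a polynomial of degree $d$ in $t$. On $[q/2,q]$ we have $1/(4B)\le d\vartheta'\le1/B$. The zeros of the polynomial there are at most $4\pi B$ apart. So one of them, $t_0$, is at distance at least $L/3$ from every integer outside $J$. The polynomial $v(t)=B\cos(d\vartheta(t))/(t-t_0)$ has degree $d-1$ and satisfies
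\begin{equation}\label{eq:v}
|v(t)|\ge\tfrac15\ \text{ for }|t-t_0|\le B,\qquad|v(t)|\le\min\{1,B/|t-t_0|\}\ \text{ on }[0,N].
\end{equation}

{\it Part (a).} For $x\in\mathbb C^B$ put
\[
f_x(t)=v(t)^2\,B^{-1/2}\sum_{l=0}^{B-1}x_le^{2\pi ilt/B}.
\]
The periodic factor has energy $\|x\|^2$ on any $B$ consecutive samples. By \eqref{eq:v},
\[
\|x\|/25\le\|f_x\|\le C\|x\|,\qquad\|(t-t_0)f_x\|\le CB\|x\| .
\]
Let $e_\omega(t)=e^{i\omega t}$. If $x$ has at most $2k$ nonzero entries, then $e_\omega f_x$ and $e_\omega(t-t_0)f_x$ lie in the closure of $\E_S$, because $4kd\le S$.

Let $\phi_t$ be the columns of $\bPhi$, and let $\bPhi'$ be $\bPhi$ without the $K$ rows of segment $I$. For $\omega$ uniform on $[0,2\pi)$ and a $k$-sparse unit vector $x$,
\begin{align*}
\mathbb E\|\bPhi'e_\omega f_x\|^2=\sum_{t\notin I}\|\phi_t\|^2|f_x(t)|^2&\le\frac9{L^2}\sum_t\|\phi_t\|^2|(t-t_0)f_x(t)|^2\\
&=\frac9{L^2}\,\mathbb E\|\bPhi e_\omega(t-t_0)f_x\|^2\le C\varepsilon^2 .
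\end{align*}
The last step uses the upper bound in \eqref{eq:rip}.

By (F4) there are at least $(4/\lambda(q))^{k/2}$ unit vectors that are $k$-sparse and at mutual distance at least $1$. For some $\omega$, half of them satisfy $\|\bPhi'e_\omega f_x\|\le C\varepsilon$. By \eqref{eq:rip}, the corresponding vectors $\bPhi e_\omega f_x$ have norm at most $C$ and are $1/50$ apart. For small $\varepsilon$, their $K$ entries from segment $I$ are still $1/100$ apart. Comparing volumes in $\mathbb C^K$ gives
\[
\tfrac12(4/\lambda(q))^{k/2}\le C^{2K}.
\]
Hence $K\ge ck\log(e/\lambda(q))$, and \eqref{eq:top} gives $K\ge cD$.

{\it Part (b).} For small $c_1$ we have $rK<k$. Hence there is a nonzero polynomial $p$ of degree less than $k$ such that all $rK$ sub-samples of $f=v^{2k}p$ on $I$ vanish. The degree of $f$ is less than $S$.

Choose $k$ integers in $[t_0-B,t_0+B]$ with spacing $\lfloor B/k\rfloor\ge B/(2k)$. At these points $|p|\le25^k\|f\|$ by \eqref{eq:v}. In particular $f\ne0$. For $t\notin J$, Lagrange interpolation gives
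\[
|p(t)|\le25^k\|f\|\,\frac{(8k|t-t_0|/B)^{k-1}}{(k-1)!}\le\Big(\frac{C|t-t_0|}B\Big)^k\|f\| .
\]
By \eqref{eq:v}, $|f(t)|\le(CB/|t-t_0|)^k\|f\|\le e^{-k}\|f\|$ for these $t$, if $\varepsilon$ is small. Only the samples outside $I$ contribute to $\bPhi f$, so $\|\bPhi f\|\le\sqrt Ne^{-k}\|\bPhi\|_{\rm op}\|f\|$. Finally, $k\ge cP$ by \eqref{eq:top}.

\section*{Appendix D: Proof of Lemma~\ref{lem:bounded}}
We truncate with an outer function, a standard device in Hardy space theory. Let $H(x)=\sum_uh_a(u)e^{iux}$ with $h_a$ from Lemma~\ref{lem:filter}. Then $H=1$ at the given frequencies, $\|H\|^2\le C\lambda_Z$, and $H$ has degree less than $n$. Put
\[
H^*(x)=\sup_{x'}\frac{|H(x')|}{1+n|x-x'|}.
\]
We have $\|H^*\|\le C\|H\|$. Indeed, divide the circle into $n$ equal arcs. Then $\|H^*\|^2$ is at most $C/n$ times the sum of the maxima of $|H|^2$ on the arcs. This is at most $C(\|H\|^2+n^{-2}\|H'\|^2)\le C\|H\|^2$.

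Let $\Theta$ be the outer function with $|\Theta|=1/(1+(H^*)^2)$ on $\T$ and $\Theta(0)>0$. Then
\[
\|1-\Theta\|^2\le2-2\Theta(0)\le2\int\log(1+(H^*)^2)\,d\sigma\le C\lambda_Z .
\]
Let $\Theta_n$ be the convolution of $\Theta$ with the Jackson kernel of degree at most $n$. This kernel is a probability density under which $1+n|x|$ has bounded mean. Thus $\Theta_n$ has exponents in $[0,n]$, $|\Theta_n|\le1$, and $\|1-\Theta_n\|^2\le C\lambda_Z$. From $|H(x)\Theta(x')|\le1+n|x-x'|$ we also get $|H\Theta_n|\le C$.

The trigonometric polynomial $(1-\Theta_n)+H\Theta_n$ equals $1$ wherever $H$ does. It is bounded by $C$ and has squared norm at most $C\lambda_Z$. Its coefficients form the required filter.

\section*{Appendix E: Proof of Theorem~\ref{thm:rec}}
{\it The weights.} We first bound $D_\mu$ for the three choices in \eqref{eq:p}, using $\varphi(\mu_Z)\le\varphi(\lambda_Z)/p_Z$. The third choice gives $D_\mu\le CD\log N$ at once.

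For the $2/3$-graded segmentation, $S/N\le\mu(t)\le CSN^{-1/3}\tau(t)^{-2/3}$. As in Example~2, $D_\mu\le1+C(S/M)\log(eN/S)\le1+CD$.

For equal segments with $\lambda_*=1$ we have $D_\mu\le L\le CD$. If $\lambda_*<1$, then $\lambda_Z\le\lambda_*\sqrt{L/a}$, and a segment contains at most $\min\{64a,L\}$ samples of $Z$. Hence
\[
D_\mu\le CL\varphi(\lambda_*)\Big(\sum_{a\le L}(a/L)^{1/4}+\sum_{a>L}(L/a)^{1/4}\log(ea/L)\Big)\le CD .
\]
In all cases Lemma~\ref{lem:dev} gives \eqref{eq:dev}, with the stated probability, for a small absolute constant $\delta$. The rest of the proof is deterministic.

{\it The induction.} We prove $\|g_k-f\|\le r_k$. Theorem~\ref{thm:structure} and \eqref{eq:dev} give $\|f\|\le2\|\bPhi f\|\le r_0$. Assume the claim for $k$.

Step~1 is feasible. Indeed, the filter $h$ of Lemma~\ref{lem:bounded} satisfies $g_k-h\star g_k=(g_k-f)-h\star(g_k-f)$ on $W_Z$, and the right side has norm at most $(1+C_1)r_k$.

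Let $h_Z$ be any solution of Step~1. On $W_Z$, the residual $f_Z=f-h_Z\star f$ is a combination of the same $S$ tones as $f$. The constraints of Step~1 give $\|f_Z1_{W_Z}\|\le2(1+C_1)r_k$. At every point of the support of $\chi_Z$, the filter $h_a$ of Lemma~\ref{lem:filter} reads only samples in $W_Z$. Therefore
\[
\chi_Z\cdot(f-h_Z\star g_k)=\chi_Z\cdot\big(h_a\star(f_Z1_{W_Z})\big)+\chi_Z\cdot\big(h_Z\star(f-g_k)\big).
\]
By \eqref{eq:algebra}, the right side has $A$-norm at most $C_2\sqrt{\lambda_Z}\,r_k$ for an absolute constant $C_2$. This fixes $C_2$ and shows that $f$ itself is feasible in Step~2.

Put $x=g_{k+1}-f$. On active zones, $\|\chi_Zx\|_A^2/\mu_Z\le4C_2^2p_Zr_k^2$. On the other zones, $\mu_Z=1$ and $\|\chi_Zx\|_A\le\|\chi_Zx\|$. Hence $\|x\|_\mu\le C(r_k+\|x\|)$. Since $\|\bPhi x\|\le2\gamma$, inequality \eqref{eq:dev} with small $\delta$ gives $\|x\|\le2\gamma+\frac14(r_k+\|x\|)$. Thus
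\[
\|x\|\le r_k/3+8\gamma/3\le r_{k+1}.
\]
The recursion yields $r_k\le2^{-k}r_0+6\gamma$, which is the stated bound.

Exact solutions of the programs are not needed. After adjusting $C_2$ and $\delta$, the same argument applies if the data constraint is violated by at most $r_k/16$ and every other constraint by at most a factor $2$. Standard convex solvers reach this accuracy in polynomial time.

\end{document}
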